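# Competing with the Optimal Decision Tree Is NP-Hard, Even for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Decision Trees are expensive to find, and the usual remedy is to give up interpretability and train a larger model. We prove that this remedy fails in the worst case. Fix any $\epsilon>0$, and consider a data stream on which a Decision Tree with a single branch has accuracy $1-\epsilon$. It is NP-hard to find a tree ensemble with accuracy $1/2+\epsilon$, even if the ensemble may have any polynomial size and arbitrary real weights. The same holds when the trees are replaced by Boolean circuits of any constant depth. Earlier NP-hardness results for this target covered bounded-width formulas and functions of constantly many halfspaces. Our main tool is a random encoding of the attributes, built from a 3-CNF formula. If the formula is satisfiable, the encoding preserves disjunctions. If it is not, the encoding reduces every gate of a polynomial-size constant-depth circuit to a function of constantly many bits.

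## 1 INTRODUCTION

A small Decision Tree (DT) can be checked by hand, but finding the best one is NP-hard (Hyafil and Rivest, 1976). Practitioners therefore pay with size instead of time. They grow a large tree greedily, or combine hundreds of trees in a random forest or a boosted model, and expect to recover at least the accuracy of the best small tree.

On data streams, the greedy approach is represented by VFDT (Domingos and Hulten, 2000). Chaouki, Read and Bifet (2024) proposed an alternative, TSDT, which converges almost surely to the tree with the best trade-off between accuracy and number of splits. They asked for finite-time guarantees. Polynomially many examples suffice to identify a near-optimal tree, so the main obstacle to a useful guarantee is computation. We study a very lenient form of the question:

> Suppose that a small tree is right on 99% of the stream. Can a polynomial-time learner, free to return any ensemble of trees, be right on 51%?

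We prove that it cannot, unless NP = RP. This holds even when the good tree only tests whether one of a few attributes equals 1. It covers single trees, random forests, boosted trees, rule sets and rule lists, however they are trained. More generally, it covers weighted votes of polynomial-size circuits of any constant depth (Theorem 1). For learners that return a single tree, hardness extends beyond every quasi-polynomial size (Theorem 4).

Our starting point is an experimental observation of Chaouki et al.: the size of the tree that expresses a concept depends on how the attributes are encoded in binary. We construct an encoding for which this dependence is extreme (Theorem 3). A satisfying assignment of a given formula tells us how to decode each bit with one disjunction. If there is no satisfying assignment, then with high probability each gate of a given shallow circuit depends on only constantly many of the encoded bits.

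## 2 RELATED WORK

When a tree with $s$ leaves over $q$ attributes classifies the data perfectly, Ehrenfeucht and Haussler (1989) find an accurate tree in time $q^{O(\log s)}$. Koch, Strassle and Tan (2024a) prove NP-hardness when the returned tree may be a constant factor larger than the target. Koch, Strassle and Tan (2024b) rule out weak learning by trees in polynomial time if W[1] ≠ FPT. Under Gap-ETH, they obtain a $q^{\Omega(\log q)}$ time bound for polynomial-size trees. These results require the learner to return a single tree.

The closest work concerns noisy conjunctions, which are equivalent to our target under negation. Weak learning is NP-hard when the learner returns a conjunction (Feldman et al., 2009), a CNF of bounded width (Khot and Saket, 2008), a halfspace (Feldman et al., 2012), or a function of constantly many halfspaces (Ghoshal and Saket, 2021). In the language of trees, a halfspace is an ensemble of trees of depth one. Ghoshal and Saket ask about functions of polynomial thresholds, which at constant degree correspond to ensembles of trees of constant depth. Theorem 1 includes that case, removes the bound on the depth of the trees, and then passes from trees to circuits. Bhattacharyya, Ghoshal and Saket (2018) handle constant-degree thresholds, but their target is a halfspace, which need not be a small tree.

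Hardness against all efficient classifiers is known under cryptographic assumptions (Daniely and Vardi, 2021; Vardi, 2026). Applebaum, Barak and Xiao (2008) identify barriers to deriving it from NP-hardness, so some restriction on the classifier is to be expected here.

Our proof uses several earlier ideas. The passage from a probabilistically checkable proof (PCP) to lists of small weight follows Dinur and Safra (2004). Reducing the width of a formula through disjoint terms and hitting sets comes from Furst, Saxe and Sipser (1984). We use projections in place of restrictions, as Rossman, Servedio and Tan (2015) do. Ghoshal and Saket (2021) couple the two classes and hide their difference in replicated noise, and Kane (2014) compares a polynomial with its increments. The new ingredient is a projection whose effect on circuits depends on whether a formula is satisfiable.

## 3 PROBLEM FORMULATION

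Examples $(X,Y)\in\{0,1\}^q\times\{0,1\}$ arrive independently from a distribution $P_{X,Y}$. Hardness for binary attributes and two classes carries over to general categorical data. The accuracy of a classifier $f$ is $\mathcal H(f)=\mathbb P[f(X)=Y]$. Following Chaouki et al., the optimal tree $T^*$ maximises
$$\mathcal H_r(T)=\mathcal H(T)-\lambda\mathcal S(T),$$
where $\mathcal S(T)$ is the number of splits.

A *disjunction* is the OR of a set of attributes. It is a DT with a single branch and at most $q$ splits. If a disjunction has accuracy $1-\epsilon$ and $\lambda=\epsilon/q$, then $\mathcal H_r(T^*)\ge1-2\epsilon$.

### 3.1 Ensembles and circuits

A *circuit* has AND and OR gates of unbounded fan-in, with free negations on its wires. A *score* is a real affine combination of the attributes and the values of the gates. Let $\mathcal F_{d,C}$ be the class of classifiers
$$f(X)=G\big(\operatorname{sgn}s_1(X),\dots,\operatorname{sgn}s_C(X)\big),$$
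where $s_1,\dots,s_C$ are scores of a circuit of depth at most $d$ with at most $q^C$ gates. The sign takes values in $\{-1,0,1\}$, and $G$ is arbitrary.

A leaf of a DT is an AND of literals. Hence $\mathcal F_{1,C}$ contains every weighted vote of trees with at most $q^C$ leaves in total, with arbitrary real values at the leaves. It also contains rule sets and rule lists of that size. Larger values of $d$ allow, for example, trees that split on the predictions of other trees.

### 3.2 Hard constraint problems

Throughout, $\varphi$ is a 3-CNF formula of size $n$. By padding, we assume that $n$ is large compared with all fixed parameters. Logarithms are in base 2. Our reductions describe a stream by a polynomial-time sampler, which may toss coins of rational bias. We use two published theorems.

**(P1)** (Dinur et al., 2011; see Dinur, Harsha and Kindler, 2015, Theorem 1.5.) Fix $\gamma\in(0,1)$ and put $\delta=2^{-(\log n)^{1-\gamma}}$. There are a constant $k$ and a polynomial-time map from $\varphi$ to a list of constraints, each on at most $k$ variables, over an alphabet $\Sigma$ of size $\delta^{-O(1)}$. If $\varphi$ is satisfiable, some assignment satisfies every constraint. Otherwise, every assignment satisfies at most a fraction $\delta$ of them.

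**(P2)** (Arora et al., 1998; Raz, 1998.) For every $\nu>0$ there are a constant $R$ and a polynomial-time map from $\varphi$ to a bipartite multigraph with a map $\pi_e:[R]\to[R]$ on each edge. A labelling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of the left vertex $u$ to the label of the right vertex $v$. If $\varphi$ is satisfiable, some labelling satisfies every edge. Otherwise, every labelling satisfies at most a fraction $\nu$ of them.

## 4 THE REDUCTION

An example is generated in two stages. We first draw a latent vector, and then encode it as a vector of attributes. When $\varphi$ is unsatisfiable, the encoding turns scores into polynomials of constant degree in the latent vector, and such polynomials cannot predict its class. We begin with the encoding.

### 4.1 Masks

Apply (P1), and let $g$ be the largest integer with $2g(2kg^3)^k\le1/\delta$. Then
$$g=2^{\Theta((\log n)^{1-\gamma})},\qquad |\Sigma|\le g^{O(1)},\qquad e^{-g}=n^{-\omega(1)}.$$
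For a variable $v$, let $w(v)$ be the fraction of constraints containing $v$, divided by $k$. Thus $\sum_v w(v)\le1$.

Repeat all constraints equally often so that their number is a square, and place them on the vertices of a Margulis–Gabber–Galil expander (Hoory, Linial and Wigderson, 2006, Section 8). Take a power of this graph whose degree lies between $g$ and $g^{O(1)}$ and whose nontrivial normalised eigenvalues have absolute value at most $1/g$. Given an integer $N\ge n$, put $\tau=\lceil3\log N/\log g\rceil$ and define the following objects.

- **Site:** a walk of $\tau$ steps in this graph. The set of sites is $\Omega$.
- **View:** a site, together with a satisfying assignment for each of its $\tau+1$ constraints. These assignments need not agree. The view *uses* $(v,\sigma)$ if one of them gives $v$ the value $\sigma$. The set of views is $A$.
- **Mask:** activate each pair $(v,\sigma)$ independently with probability $w(v)/g$. The mask is the set of views that use an activated pair.

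The *coverage* of $Z\subseteq A$ is the fraction of sites that carry a view from $Z$. A satisfying assignment gives a set of views with full coverage that the mask usually misses. If $\varphi$ is unsatisfiable, the mask almost always meets any given set of coverage above $1/N$ (Lemma 5).

### 4.2 Masking layers

A *projection* is a map between Boolean cubes in which each output bit is either a constant or a copy of an input bit.

For $m\ge n$ and $D\ge1$, the *masking layer* $\Pi_{m,D}$ is the following random projection on $x\in\{0,1\}^m$. Take $\gamma=1/2$ and $N=m^{2D}$ in Section 4.1. Draw independently:

- masks $M_1,\dots,M_D$, whose union we call $M$;
- a fair bit $\xi_{i,a}$ for each $(i,a)\in[m]\times A$;
- a uniform site $\omega_i$ for each $i\in[m]$.

The output has one bit for each $(i,a)\in[m]\times A$:
$$
\Pi_{m,D}(x)_{i,a}=
\begin{cases}
\xi_{i,a}&\text{if }a\in M,\\
x_i&\text{if }a\notin M\text{ and }a\text{ is a view at }\omega_i,\\
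0&\text{otherwise.}
\end{cases}
$$
Lemma 5 gives $|A|\le N^c$ for an absolute integer constant $c$. We pad the output with zeros to exactly $m^{1+2cD}$ bits.

**Why does a layer simplify a circuit?** Suppose that $\varphi$ is unsatisfiable, and consider a DNF whose terms have $D$ literals. A term keeps $D$ variables only if its literals lie at the sites chosen for $D$ different inputs. If the terms cover few tuples of sites, this rarely happens, and the width drops. If they cover many tuples, the masked bits already satisfy one of them, and the DNF becomes constant. A constant number of layers therefore removes one level of a circuit.

### 4.3 Signals and decoys

The latent distribution has parameters $D$ and $\epsilon$. They determine constants $L,\rho,\nu,R,J$, chosen in this order in the proof of Lemma 9.

Apply (P2) with soundness $\nu$. Replace each left vertex by $n$ copies, which does not change the best fraction of satisfied edges. There is one latent coordinate for each pair $(u,\alpha)$ of a left vertex and a label. Its unit vector is $\mathbf 1_{u,\alpha}$. The number $m$ of coordinates satisfies $n\le m\le n^{O(1)}$.

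- **Signal:** let $u$ be the left end of a uniform edge. The signal is $b_u=\sum_{\alpha\in[R]}\mathbf 1_{u,\alpha}$.
- **Decoy:** let $v$ be the right end of a uniform edge. Put each label in a set $\Gamma$ independently with probability $\rho$. Draw $J$ independent uniform edges $e_j=(u_j,v)$ at $v$. Draw $t$ uniformly from
$$\mathcal T_D=\Big\{\tfrac1{D+2},\dots,\tfrac{D+1}{D+2}\Big\},$$
and then independent Bernoulli$(t)$ bits $z_{j,\alpha}$. The decoy is
$$y=\sum_{j=1}^J\ \sum_{\alpha:\,\pi_{e_j}(\alpha)\in\Gamma}z_{j,\alpha}\mathbf 1_{u_j,\alpha}.$$

Using independent decoys $y_i$, fair bits $\zeta_i$ and a signal $b_u$, set
$$x^0=\sum_{i=1}^{L-1}\zeta_iy_i,\qquad x^1=x^0+b_u.$$
Finally, replace any entry above 1 by 1.

A decoy consists of many partial signals. When $\varphi$ is unsatisfiable, a polynomial that reacts to one signal often reacts much more strongly to a decoy. However, adding one decoy to many others rarely increases a low-degree polynomial by a large factor. These two facts show that the polynomial usually ignores the signal.

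### 4.4 The stream

Draw a fair bit $Y$, a pair $(x^0,x^1)$, and a composition $\Pi$ of masking layers, all independently. The example is $(X,Y)$ with $X=\Pi(x^Y)$. Every example uses fresh randomness, including a fresh $\Pi$.

**Theorem 1.** *Fix integers $d,C\ge1$ and $\epsilon>0$. There is a polynomial-time map from a 3-CNF formula $\varphi$ to a sampler for a distribution on $\{0,1\}^q\times\{0,1\}$ with the following properties.*

1. *If $\varphi$ is satisfiable, some disjunction has accuracy at least $1-\epsilon$.*
2. *If $\varphi$ is unsatisfiable, every classifier in $\mathcal F_{d,C}$ has accuracy at most $1/2+\epsilon$.*

**Corollary 2.** *Fix $d,C$ and $\epsilon\in(0,1/2)$. Suppose that a randomised algorithm, on every stream where some disjunction has accuracy at least $1-\epsilon$, returns an explicit classifier from $\mathcal F_{d,C}$ with accuracy at least $1/2+\epsilon$, in time polynomial in $q$ and with probability at least $2/3$. Then NP = RP.*

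A polynomial-time learner can write down only polynomially many leaves. Thus Corollary 2 applies to every learner that returns a tree ensemble in time polynomial in $q$ and $1/\lambda$. By adding constant attributes and increasing $C$, we may also assume that the good tree has at most $q^\epsilon$ splits.

The corollary also rules out online ensemble learners that spend time $\mathrm{poly}(q,t)$ in round $t$ and have expected regret $\mathrm{poly}(q)\,t^{1-\Omega(1)}$ against disjunctions. Stopping such a learner at a uniform round below a suitable polynomial would give the algorithm in the corollary.

The main step towards Theorem 1 is the following property of the encoding. A *$K$-junta* is a function that depends on at most $K$ variables.

**Theorem 3.** *For all $d,C\ge1$ there are integers $K$ and $E$ with the following property. Given $\varphi$ and $n\le m\le n^{O(1)}$, a composition of masking layers yields a random projection $\Pi:\{0,1\}^m\to\{0,1\}^q$, with $q=m^E$, that can be sampled in polynomial time and satisfies:*

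1. *If $\varphi$ is satisfiable, there are fixed sets $S_1,\dots,S_m\subseteq[q]$ such that, with probability $1-O(1/g)$, we have $\bigvee_{j\in S_i}\Pi(x)_j=x_i$ for all $x$ and $i$.*
2. *If $\varphi$ is unsatisfiable, then for every circuit of depth at most $d$ with at most $q^C$ gates, with probability $1-O(1/q)$ every gate composed with $\Pi$ is a $K$-junta.*

It matters that $K$ does not depend on the polynomial bounding $m$. This lets us fix $K$ first and build the latent distribution afterwards.

For a single tree, one mask suffices and the size bound is much stronger.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and write $\eta=2^{-(\log q)^{1-\gamma}}$. Given a sampler, it is NP-hard to distinguish the case where some disjunction has accuracy at least $1-\eta$ from the case where every DT with at most $e^{1/\eta}$ leaves has accuracy at most $1/2+\eta$.*

The size $e^{1/\eta}$ exceeds every quasi-polynomial in $q$. So the guarantee of Ehrenfeucht and Haussler cannot be extended to this vanishing noise rate, unless NP has randomised quasi-polynomial algorithms. All proofs are in Appendix B.

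## 5 CONCLUSIONS, LIMITATIONS AND FUTURE WORK

Unless NP = RP, no stream learner has a polynomial-time guarantee of approaching the accuracy of the optimal DT with a tree ensemble. The obstacle remains when the optimal accuracy is close to 1 and the learner only has to beat a coin toss by a constant.

These are worst-case results, and they do not predict performance on benchmark data. The penalty $\lambda$ is polynomially small in our instances. For fixed $\lambda$, exhaustive search already takes polynomial time $q^{O(1/\lambda)}$. The exponent of our reduction grows very quickly with $d$ and $C$, and Theorem 1 is limited to polynomial size. Two natural next cases are ensembles of quasi-polynomial size and ensembles of trees with oblique splits.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $n,\ m,\ q$ | Size of $\varphi$, number of latent bits, number of attributes |
| $\mathcal F_{d,C}$ | Functions of the signs of $C$ scores, from a depth-$d$ circuit with $q^C$ gates |
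| $g$ | Gap parameter obtained from (P1) |
| $\Omega,\ A,\ M$ | Sites, views, mask |
| $\Pi_{m,D}$ | Masking layer with $m$ inputs, for DNFs of width $D$ |
| $b_u,\ y$ | Signal, decoy |
| $x^0,\ x^1$ | Coupled latent vectors of the two classes |

## B Proofs

We first analyse masks and layers, which gives Theorem 3. We then analyse the latent distribution and combine the two parts.

**Lemma 5.** *There is an integer $c$, depending only on $\gamma$, such that $N^3\le|\Omega|\le N^c$ and $|A|\le N^c$. The sets can be constructed, and a mask $M$ sampled, in time polynomial in $N$. Moreover:*

*(a) If $\varphi$ is satisfiable, there is a set $A^*\subseteq A$ with exactly one view at each site such that $\mathbb P[M\cap A^*\ne\emptyset]\le1/g$.*

*(b) If $\varphi$ is unsatisfiable, every $Z\subseteq A$ of coverage greater than $1/N$ satisfies $\mathbb P[M\cap Z=\emptyset]\le e^{-g}$.*

*Proof of Lemma 5.* Since $4\le g\le N$, we have $N^3\le g^\tau\le N^4$. The number of walks lies between $g^\tau$ and $n^{O(1)}g^{O(\tau)}$. Each walk carries at most $|\Sigma|^{k(\tau+1)}\le g^{O(\tau)}$ views. This gives the bounds on size and time.

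For (a), fix an assignment that satisfies all constraints, and let $A^*$ consist of the views that agree with it. These views use at most one pair for each variable. The probability that such a pair is activated is at most $\sum_vw(v)/g\le1/g$.

For (b), let $\Lambda(v)$ be the list of values $\sigma$ such that some view in $Z$ uses $(v,\sigma)$, and put
$$W=\sum_vw(v)|\Lambda(v)|.$$
The mask misses $Z$ with probability at most $e^{-W/g}$. It therefore suffices to show that $W>g^2$.

Suppose that $W\le g^2$. Let $Q$ be the set of constraints that can be satisfied with values from the lists. For a uniform constraint, the total length of the lists of its variables has mean $kW\le kg^2$. By Markov's inequality, this length exceeds $2kg^3$ for at most a fraction $1/(2g)$ of the constraints.

Give each variable an independent uniform value from its list, or an arbitrary value if the list is empty. A constraint in $Q$ whose total list length is at most $2kg^3$ is satisfied with probability at least $(2kg^3)^{-k}$. By (P1), the density of $Q$ is at most
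$$\frac1{2g}+\delta(2kg^3)^k\le\frac1g.$$

In a regular graph whose nontrivial normalised eigenvalues have absolute value at most $\alpha$, a uniform walk of $\tau$ steps stays in a set of density $\beta$ with probability at most $(\alpha+\beta)^\tau$ (Hoory et al., 2006, Theorem 3.6). Every site that carries a view of $Z$ is a walk inside $Q$. Hence the coverage of $Z$ is at most $(2/g)^\tau\le g^{-\tau/2}\le1/N$, a contradiction. ∎

A DNF has *width* at most $D$ if each term has at most $D$ literals. The constant functions have width 0.

**Lemma 6.** *Let $\varphi$ be unsatisfiable, fix integers $D,r\ge1$, and let $n\le m\le n^{O(1)}$. Let $F$ be a DNF of width at most $D$ on the outputs of $\Pi_{m,D}$. With probability $1-O(m^{-r})$, uniformly in $F$, there is a set $I\subseteq[m]$ of size at most $rD$ such that every assignment to $x_I$ turns $F\circ\Pi_{m,D}$ into a DNF of width at most $D-1$.*

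*Proof of Lemma 6.* Substitute zero for the padding bits. Call a term *full* if it has $D$ literals, on outputs $(i_1,a_1),\dots,(i_D,a_D)$ with $i_1<\dots<i_D$. Its *address* is the tuple of the sites of $a_1,\dots,a_D$. A term can involve $D$ distinct inputs after the projection only if it is full and its address equals $(\omega_{i_1},\dots,\omega_{i_D})$.

Let $U\subseteq\Omega^D$ be the set of addresses of full terms, and let $\mu$ be its density.

**Case 1: $\mu\le2^{D+1}D/N$.** Call a set $\{i_1<\dots<i_D\}\subseteq[m]$ *bad* if $(\omega_{i_1},\dots,\omega_{i_D})\in U$. Each set is bad with probability $\mu$, and these events are independent for pairwise disjoint sets. Since $N=m^{2D}$, the probability that there are $r$ pairwise disjoint bad sets is at most
$$(m^D\mu)^r\le\big(2^{D+1}D\,m^{-D}\big)^r=O(m^{-r}).$$
Otherwise, let $I$ be the union of a maximal family of pairwise disjoint bad sets. Then $|I|\le rD$, and $I$ meets every bad set. Once $x_I$ is fixed, every term involves at most $D-1$ inputs.

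**Case 2: $\mu>2^{D+1}D/N$.** We show that $F\circ\Pi_{m,D}$ is identically 1 with the required probability.

For $0\le j\le D$, call a full term *$j$-good* if the assignment $\xi$ satisfies it and $a_1\in M_1,\dots,a_j\in M_j$. Let $U_j\subseteq\Omega^{D-j}$ be the set of tuples formed by the last $D-j$ sites in the addresses of $j$-good terms. Let $\mu_j$ be its density.

A full term is satisfied by $\xi$ with probability $2^{-D}$, so $\mathbb E\mu_0\ge2^{-D}\mu>2D/N$. Group the bits $\xi_{i,a}$ according to the site of $a$. Changing one group affects only the addresses that contain this site, and so changes $\mu_0$ by at most $D/|\Omega|$. McDiarmid's inequality gives
$$\mathbb P[\mu_0\le D/N]\le\exp(-2|\Omega|/N^2)\le e^{-2N}.$$

Now let $1\le j\le D$, and condition on $\xi,M_1,\dots,M_{j-1}$. For $u\in\Omega^{D-j}$, let $Z_u$ be the set of views $a_j$ of the $(j-1)$-good terms whose address ends in $u$. The coverage of $Z_u$ is the density of $\{\omega:(\omega,u)\in U_{j-1}\}$, so its mean over $u$ is $\mu_{j-1}$. It therefore exceeds $1/N$ for at least a fraction $\mu_{j-1}-1/N$ of the tuples $u$.

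By Lemma 5(b), the independent mask $M_j$ meets all of these sets $Z_u$, except with probability at most $|\Omega|^De^{-g}$. Whenever $M_j$ meets $Z_u$, we have $u\in U_j$. Outside the exceptional event, then,
$$\mu_j\ge\mu_{j-1}-1/N.$$

Altogether, $\mu_D>0$ except with probability at most $e^{-2N}+DN^{cD}e^{-g}$. This is $O(m^{-r})$, because $m$ and $N$ are polynomial in $n$. When $\mu_D>0$, some term has all its views masked and is satisfied by $\xi$. This term equals 1 for every input, and we take $I=\emptyset$. ∎

*Proof of Theorem 3.* We number the layers starting from the attributes, so that $\Pi=\Pi_1\circ\dots\circ\Pi_\ell$ with independent layers $\Pi_j=\Pi_{m_j,D_j}$. Layer $j$ has $m_{j-1}=m_j^{1+2cD_j}$ outputs, and $m_0=q$. Hence
$$q=m_j^{E_j},\qquad E_j=\prod_{i\le j}(1+2cD_i).$$
Put $r_j=(C+1)E_j$. With $r=r_j$, the failure probability in Lemma 6 at layer $j$ is $O(q^{-C-1})$. Note that $r_j$ depends only on $C$ and $D_1,\dots,D_j$.

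**One layer.** Call a function *$(h,D)$-simple* if there is a set of at most $h$ variables such that every assignment to them leaves a DNF of width at most $D$. Let $f$ be an $(h,D_j)$-simple function of the outputs of layer $j$. We claim that, except with probability $O(2^hq^{-C-1})$,
$$f\circ\Pi_j\ \text{ is }\ (h+2^hr_jD_j,\ D_j-1)\text{-simple}.\tag{1}$$
Apply Lemma 6 to each of the at most $2^h$ DNFs. Take the union of the resulting sets $I$, and add the at most $h$ inputs that are copied to the distinguished variables of $f$. An assignment to this union fixes the distinguished variables. It thus selects one of the DNFs, and reduces the width of its projection to at most $D_j-1$. This proves (1).

**Choice of the constants.** Set $K_0=1$. For $p=1,\dots,d$, phase $p$ appends $K_{p-1}$ layers, whose parameters $D_j$ are $K_{p-1},K_{p-1}-1,\dots,1$. Start from $h=0$ and apply the update $h\mapsto h+2^hr_jD_j$ along these layers. Call the result $K_p$. The first update already shows that $K_p\ge K_{p-1}$.

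This recursion determines $\ell$, all the $D_j$, $K=K_d$ and $E=E_\ell$ from $d$ and $C$ alone. Only now do we set $m_\ell=m$. All the $m_j$ are then at least $n$ and polynomial in $n$, as Lemma 6 requires.

**Unsatisfiable case.** We show by induction that, after the layers of the first $p$ phases, all attributes and all gates of depth at most $p$ are $K_p$-juntas. This holds for $p=0$. A projection never increases the number of variables on which a function depends.

At the start of phase $p$, an OR gate of depth $p$ is an OR of $K_{p-1}$-juntas. It is therefore $(0,K_{p-1})$-simple. The same holds for the negation of an AND gate. Apply (1) at each layer of the phase, conditioning on the earlier layers. At the end, the function is $(K_p,0)$-simple, which means that it is a $K_p$-junta.

There are at most $q^C$ gates, the number of layers is constant, and $h$ is bounded by a constant. The total failure probability is $O(1/q)$.

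**Satisfiable case.** By Lemma 5(a), with probability $1-O(1/g)$ the masks of every layer miss that layer's set $A^*$. In each layer, input $i$ is then the OR of the outputs in $\{i\}\times A^*$. Substituting these disjunctions into one another gives the sets $S_i$. ∎

The analysis of the decoys needs two facts about polynomials. We write $z^{i\to a}$ for the vector $z$ with coordinate $i$ set to $a$.

**Lemma 7.** *Fix $D\ge1$ and let $B=2(D+1)$. There are numbers $\theta_D(L)$, tending to 0 as $L\to\infty$, such that every polynomial $p$ of degree at most $D$ on $\{0,1\}^L$ satisfies, for uniform $z$ and $i$,*
$$\mathbb P\big[\,|p(z^{i\to1})|>B\,|p(z^{i\to0})|\,\big]\le\theta_D(L).$$

*Proof of Lemma 7.* Let $f_i(z)$ be the indicator of this event, and let $\theta=\mathbb Ef_i(z)$. Squaring both sides shows that $f_i$ is a polynomial threshold function of degree at most $2D$. It does not depend on $z_i$.

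A threshold function of degree $D'$ on $L$ bits has average sensitivity at most $2^{O(D')}L^{1-1/(4D'+6)}$ (Harsha, Klivans and Meka, 2014). So flipping a uniform coordinate of a uniform point changes $f_i$ with probability at most $\psi=2^{O(D)}L^{-1/(8D+6)}$.

Draw $z$ and $i_1,\dots,i_{D+1}$ independently and uniformly. By Jensen's inequality, $f_{i_j}(z)=1$ for all $j$ with probability at least $\theta^{D+1}$. Two of the indices coincide with probability at most $(D+1)^2/L$.

For $S\subseteq[D+1]$, obtain $z_S$ from $z$ by flipping $i_l$ for each $l\in S$. If $l\notin S$ and $l\ne j$, then $z_S,i_j,i_l$ are independent and uniform. Thus $f_{i_j}(z_S)\ne f_{i_j}(z_{S\cup\{l\}})$ has probability at most $\psi$. For $l=j$ this event is impossible. There are $(D+1)^22^D$ such events in total.

Suppose that $\theta^{D+1}>(D+1)^2(1/L+2^D\psi)$. Then there is a subcube of dimension $D+1$ on which $f_{i_j}=1$ for each of its directions $i_j$. Let $H$ be the value of $|p|$ at its top vertex. We have $H>0$, and $|p|\le B^{-s}H$ at distance $s$ from the top. The values of $|p|$ at all the other vertices sum to at most
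$$\big((1+1/B)^{D+1}-1\big)H\le(\sqrt e-1)H<H.$$
But the alternating sum of a polynomial of degree at most $D$ over a subcube of dimension $D+1$ is zero. This contradiction gives $\theta^{D+1}\le(D+1)^2(1/L+2^D\psi)$, which tends to 0. ∎

**Lemma 8.** *For every $D\ge1$ there is $\kappa>0$ with the following property. Let $p(z)=\sum_Sh(S)\prod_{i\in S}z_i$ have degree at most $D$, in any number of variables. Draw $t$ uniformly from $\mathcal T_D$, and then independent Bernoulli$(t)$ bits $z_i$. Then*
$$\mathbb P\Big[p(z)^2\ge\kappa\sum_Sh(S)^2\Big]\ge\kappa.$$

*Proof of Lemma 8.* Expand $p(z)=\sum_Sr_S(t)\prod_{i\in S}(z_i-t)$. Each $r_S$ is a polynomial in $t$ of degree at most $D$, with $r_S(0)=h(S)$. For fixed $t\in\mathcal T_D$ the products are orthogonal, so
$$\mathbb E_t\,p^2=\sum_Sr_S(t)^2\big(t(1-t)\big)^{|S|}\ge(D+2)^{-2D}\sum_Sr_S(t)^2.$$
Lagrange interpolation at the $D+1$ points of $\mathcal T_D$ gives $h(S)^2\le O_D(1)\sum_{t\in\mathcal T_D}r_S(t)^2$. Hence some $t\in\mathcal T_D$ satisfies $\mathbb E_t\,p^2\ge\Omega_D(1)\sum_Sh(S)^2$.

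Both values of each bit have probability at least $1/(D+2)$. Hypercontractivity (O'Donnell, 2014, Chapter 10) therefore gives
$$\mathbb E_t\,p^4\le\big(9(D+2)\big)^D(\mathbb E_t\,p^2)^2.$$
By the Paley–Zygmund inequality, $p^2\ge\frac12\mathbb E_t\,p^2$ with probability $\Omega_D(1)$. This value of $t$ is drawn with probability $1/(D+1)$. ∎

**Lemma 9.** *For every $D\ge1$ and rational $\epsilon\in(0,1)$, the constants in Section 4.3 can be chosen so that the following hold.*

*(a) If $\varphi$ is satisfiable, there is a set $Z^*\subseteq[m]$ in which $x^1$ always has a 1, and in which $x^0$ has a 1 with probability at most $\epsilon$.*

*(b) If $\varphi$ is unsatisfiable, every real polynomial $P$ of degree at most $D$ satisfies $\mathbb P[\operatorname{sgn}P(x^0)\ne\operatorname{sgn}P(x^1)]\le3\epsilon$.*

*Proof of Lemma 9.* Take $B$ and $\kappa$ from Lemmas 7 and 8. Choose $L$ with $\theta_D(L)\le\kappa\epsilon^2/8$, and put
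$$\rho=\frac\epsilon L,\qquad\nu=\frac{\epsilon^3\rho^{2D}}{64D^2}.$$
Then (P2) fixes $R$. Finally, choose $J$ so that a Binomial$(J,\epsilon\rho^D/4)$ variable exceeds $4^RB^2/\kappa$ with probability at least $1/2$.

For (a), fix a labelling that satisfies every edge, and let $Z^*$ consist of each left vertex paired with its label. Every signal meets $Z^*$. A decoy meets $Z^*$ only if the label of $v$ belongs to $\Gamma$, which has probability $\rho$. A union bound over the decoys proves (a).

For (b), only constantly many left vertices are drawn, and each is uniform among its $n$ copies. They are all distinct with probability $1-O(1/n)$, in which case no entry is truncated. It suffices to prove the bound $2\epsilon$ for the untruncated vectors, which we use from now on.

**Step 1: a decoy rarely causes a jump.** Condition on independent decoys $y_1,\dots,y_L$, and apply Lemma 7 to $p(z)=P(\sum_iz_iy_i)$. By symmetry, a decoy $y$ independent of $x^0$ satisfies
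$$\mathbb P\big[\,|P(x^0+y)|>B|P(x^0)|\,\big]\le\kappa\epsilon^2/8.\tag{2}$$

Fix a vector $x$. Call a left vertex $u$ *sensitive* if $\operatorname{sgn}P(x+b_u)\ne\operatorname{sgn}P(x)$. Call $x$ *fragile* if the left end of a uniform edge is sensitive with probability at least $\epsilon$. We will show that every fragile $x$ satisfies
$$\mathbb P_y\big[\,|P(x+y)|>B|P(x)|\,\big]\ge\kappa\epsilon/8.\tag{3}$$
By (2) and (3), $x^0$ is fragile with probability at most $\epsilon$. The signs at $x^0$ and $x^1$ then differ with probability at most $2\epsilon$, as required.

**Step 2: sensitive vertices have large coefficients.** Let $x$ be fragile. For $S\subseteq[R]$, let $h_u(S)$ be the coefficient of $\prod_{\alpha\in S}z_\alpha$ in the multilinear form of
$$z\mapsto P\Big(x+\sum_\alpha z_\alpha\mathbf 1_{u,\alpha}\Big),\qquad z\in\{0,1\}^R.$$
If $u$ is sensitive, then $P(x+b_u)-P(x)=\sum_{S\ne\emptyset}h_u(S)$ is nonzero and has absolute value at least $|P(x)|$. We can therefore choose $S_u$ with
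$$1\le|S_u|\le D,\qquad h_u(S_u)\ne0,\qquad|h_u(S_u)|\ge2^{-R}|P(x)|.\tag{4}$$

**Step 3: a decoy often reaches many of these coefficients.** For a right vertex $v$, let $\beta_v$ be the fraction of edges at $v$ whose left end is sensitive. Call an edge $e=(u,v)$ *open* if $u$ is sensitive and $\pi_e(S_u)\subseteq\Gamma$. Let $\phi(v,\Gamma)$ be the fraction of edges at $v$ that are open. Then $\mathbb E_\Gamma\phi\ge\beta_v\rho^D$.

Two edges with disjoint sets $\pi_e(S_u)$ are open independently. Hence $\operatorname{Var}_\Gamma\phi\le\chi_v$, where $\chi_v$ is the probability that two independent uniform edges at $v$ have sensitive left ends and intersecting sets $\pi_e(S_u)$.

To bound $\chi_v$, label every sensitive $u$ with a uniform element of $S_u$. For each $v$, draw a uniform edge $e'=(u',v)$. If $u'$ is sensitive, label $v$ with the image under $\pi_{e'}$ of a fresh uniform element of $S_{u'}$. Label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_v\chi_v/D^2$, where $v$ is the right end of a uniform edge. By (P2), $\mathbb E_v\chi_v\le D^2\nu$.

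Since $\mathbb E_v\beta_v\ge\epsilon$, we have $\beta_v\ge\epsilon/2$ with probability at least $\epsilon/2$. Chebyshev's inequality gives
$$\mathbb P_{v,\Gamma}\Big[\,|\phi-\mathbb E_\Gamma\phi|\ge\frac{\epsilon\rho^D}4\Big]\le\frac{16D^2\nu}{\epsilon^2\rho^{2D}}=\frac\epsilon4.$$
So $\phi\ge\epsilon\rho^D/4$ with probability at least $\epsilon/4$. By the choice of $J$, with probability at least $\epsilon/8$ the edge $e_j$ is open for more than $4^RB^2/\kappa$ indices $j$.

**Step 4: these coefficients cause a jump.** Condition on such a choice of $v,\Gamma,e_1,\dots,e_J$. Then $P(x+y)$ is a multilinear polynomial of degree at most $D$ in the bits $z_{j,\alpha}$. For each open edge $e_j$, the monomial $\prod_{\alpha\in S_{u_j}}z_{j,\alpha}$ has coefficient $h_{u_j}(S_{u_j})$, as one sees by setting all other bits to zero. Different indices $j$ give different monomials.

By (4), the sum of the squared coefficients is strictly greater than $B^2P(x)^2/\kappa$. This also holds when $P(x)=0$, since the coefficients are nonzero. Lemma 8 now gives $|P(x+y)|>B|P(x)|$ with conditional probability at least $\kappa$. This proves (3). ∎

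In the remaining proofs we use the following observation. If $Y$ is a fair bit independent of a pair $(X^0,X^1)$, and $X=X^Y$, then every classifier $f$ satisfies
$$\mathcal H(f)=\tfrac12+\tfrac12\mathbb E\big[f(X^1)-f(X^0)\big]\le\tfrac12+\tfrac12\mathbb P\big[f(X^0)\ne f(X^1)\big].\tag{5}$$

*Proof of Theorem 1.* Let $K$ be the constant of Theorem 3 for $d$ and $C$. Apply Lemma 9 with degree $K$ and a positive rational $\epsilon'\le\min(\epsilon,1)/(3C)$. This fixes the number $m$ of latent bits, which is polynomial in $n$. Take the projection $\Pi$ of Theorem 3 for this $m$, and let $X=\Pi(x^Y)$.

If $\varphi$ is satisfiable, consider the disjunction of the attributes in $\bigcup_{i\in Z^*}S_i$. By Theorem 3(1) and Lemma 9(a), its error is at most $\epsilon'+O(1/g)\le\epsilon$.

If $\varphi$ is unsatisfiable, fix $f\in\mathcal F_{d,C}$. With probability $1-O(1/q)$, every gate of its circuit becomes a $K$-junta under $\Pi$. Each of its $C$ scores is then a real polynomial of degree at most $K$ in the latent bits, whatever its weights. The pair $(x^0,x^1)$ is independent of $\Pi$, so Lemma 9(b) gives
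$$\mathbb P\big[f(\Pi(x^0))\ne f(\Pi(x^1))\big]\le O(1/q)+3C\epsilon'\le2\epsilon.$$
By (5), $\mathcal H(f)\le1/2+\epsilon$. ∎

*Proof of Corollary 2.* Apply Theorem 1 with $\epsilon/3$, and run the algorithm on the resulting stream. Reject if it exceeds its time bound or does not return a description of a member of $\mathcal F_{d,C}$. Otherwise, estimate the accuracy of its output on $O(\epsilon^{-2})$ fresh examples, and accept if the estimate exceeds $1/2+2\epsilon/3$.

By Hoeffding's inequality, this decides satisfiability with bounded error. Coins of rational bias can be simulated by fair coins with exponentially small error. Thus NP ⊆ BPP, which implies NP = RP by the self-reducibility of satisfiability. ∎

*Proof of Theorem 4.* Apply Section 4.1 with $\gamma/2$ in place of $\gamma$, and with $N=n$. Use one attribute for each view, padded with zeros to $q=n^c$ attributes. For large $n$, we have $g\ge\eta^{-2}$ and $1/n\le\eta$.

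Let $X^0$ be the indicator of a mask. Obtain $X^1$ from $X^0$ by setting to 1 all the views at an independent uniform site. The example is $(X^Y,Y)$ for an independent fair bit $Y$. If $\varphi$ is satisfiable, the disjunction over $A^*$ has error at most $1/g\le\eta$.

Suppose that $\varphi$ is unsatisfiable, and let $T$ have at most $e^{1/\eta}$ leaves. For each leaf $l$, let $Z_l$ be the set of views that its path requires to be 0. If $Z_l$ has coverage above $1/n$, then $X^0$ reaches $l$ with probability at most $e^{-g}$, by Lemma 5(b). If $X^0$ reaches any other leaf $l$, then $X^1$ reaches the same leaf unless the chosen site carries a view from $Z_l$. This has probability at most $1/n$. Therefore
$$\mathbb P\big[T(X^0)\ne T(X^1)\big]\le e^{1/\eta-g}+1/n\le2\eta,$$
and (5) gives $\mathcal H(T)\le1/2+\eta$. ∎
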